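\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Red}{\mathrm{Red}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Redundancy for Transport, Capacity and Divergence Classes: A Formula up to Absolute Constants and a Filling Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless source on a finite alphabet is known to lie in a ball around a nominal distribution. We determine the minimax average redundancy, up to an absolute constant factor, whenever the distance is convex and the worst-case average length, penalized by the distance, is a submodular function of the codeword lengths. This covers optimal transport balls, the Prokhorov, L\'evy and Kolmogorov balls, all Huber--Strassen capacity classes and all $f$-divergence balls. The constant does not depend on the distance, the alphabet, the nominal distribution, the radius or the block length. The formula is a minimax of a sum of explicit one-symbol terms, and a code that quantizes each symbol count separately attains it up to a constant factor. For $k$ symbols, a randomized algorithm designs such a code from the exact solutions of $O(k^3\log^2k)$ convex programs, whatever the block length. We also show that approximating the redundancy of a capacity class within a factor $1.01$ is NP-hard.
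\end{abstract}

\section{Introduction}

When a source distribution is known only to belong to a class, a lossless code is judged by its worst performance over that class. The central pay-off of universal coding is the average redundancy, the excess of the average codeword length over the entropy \cite{dav,dlg}. Its minimax value is well understood for the class of all memoryless sources, on fixed and on growing alphabets \cite{xb,os}. Much is also known for envelope classes, which bound each probability separately \cite{bgg,ajos}. For general nonparametric classes, metric entropy gives the rate of growth in the block length under regularity conditions \cite{ho,yb}, and for Gaussian location models it gives a non-asymptotic characterization \cite{mou}. The metric entropy must then be found for each class.

Robust coding works with classes of a particular kind, namely balls around a nominal distribution $\mu$. Baer, Rezaei and Charalambous \cite{brc} studied the redundancy of single-symbol codes over a relative entropy ball. Charalambous, Charalambous and Loyka \cite{ccl} minimized the worst-case average \emph{length} of a single-symbol code over a total variation ball of radius $R$. They started from the pay-off
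\begin{equation}\label{osc}
\sum_x l(x)\mu(x)+\frac R2\Big(\max_x l(x)-\min_x l(x)\Big),
\end{equation}
which is the worst-case average length when the shortest codewords carry nominal mass at least $R/2$. They also pointed to the many other distances in use \cite{gs}, and suggested that redundancy could be treated by similar methods.

Here we treat the redundancy for a large family of distances and for every block length $n$. The feature of \eqref{osc} that we retain is that it is \emph{submodular} in $l$. We call a ball $\B$ submodular if its penalized average length pay-off has this property (Definition~\ref{def}). For every such ball the minimax redundancy satisfies
\begin{equation}\label{intro}
\Red(\B)\asymp\inf_{\eps>0}\ \max_{\nu\in\B}\ \sum_x\bigg[\eps_x+\min\Big\{d_x,\ \min(1,h_x)\ln\Big(1+\frac{h_x}{\eps_x}\Big)\Big\}\bigg].
\end{equation}
Here $d_x$ is the relative entropy between Poisson laws with means $n\nu(x)$ and $n\mu(x)$, and $h_x=n(\sqrt{\nu(x)}-\sqrt{\mu(x)})^2$. The sign $\asymp$ means equality up to absolute constant factors.

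The difficulty is the lower bound. Formula \eqref{intro} charges each symbol separately, as if the probabilities could vary independently. For an envelope class they nearly can, which is the basis of \cite{ajos}. In a transport ball, symbols compete for the mass of their neighbours in an arbitrary weighted graph, and a capacity class may have exponentially many constraints. For general convex classes \eqref{intro} is false, by a factor as large as $k/\ln k$ on $k$ symbols. To our knowledge, no characterization of the redundancy that is uniform in the parameters was available for transport or capacity classes. The closest statement we know is combinatorial: Anari, Oveis Gharan and Vinzant \cite{aov} showed that the logarithm of the number of bases of a matroid is within a factor two of a maximal sum of marginal entropies. Our theorem is an analogue for continuous inputs observed in Poisson noise, with a different proof.

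The paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{intro} for memoryless sources in any submodular ball on a finite alphabet, and give a two-part code that attains it (Theorem~\ref{main}). The constants are absolute but are not optimized.
\item We construct the weights $\eps_x$ by a filling rule (Theorem~\ref{fillthm}). The rule can be carried out with $O(k^3\log^2k)$ convex programs, which are linear programs for transport balls (Theorem~\ref{algthm}).
\item We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable formula is accurate within a factor $1.01$ for all capacity classes (Theorem~\ref{hard}).
\end{enumerate}

Several tools are borrowed. The analysis of the code is a resolvability bound \cite{bc}, and Poisson sampling was used for large alphabets in \cite{ajos,xyb}. The minimum in \eqref{intro} resembles the thresholds of sparse estimation \cite{dj}. The lower bound adapts the random subset argument of \cite{fmv}, the correlation gap of \cite{adsy} and the greedy analysis of \cite{fnw}.

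Section~\ref{form} states the problem. Section~\ref{results} gives the formula, the filling rule and the algorithm. Section~\ref{ex} contains examples and Section~\ref{concl} concludes. The lemmas and the hardness result are proved in the Appendix.

\section{Problem Formulation}\label{form}

Let $\Sigma=\{1,\dots,k\}$ with $k\ge2$, and let $\mathbb P(\Sigma)$ be the set of probability vectors on $\Sigma$. The nominal distribution $\mu\in\mathbb P(\Sigma)$ may have zero entries. Logarithms are natural and lengths are in nats. A code for blocks of length $n$ is a function $l:\Sigma^n\to[0,\infty]$ with $\sum e^{-l}\le1$. Rounding it to an integer prefix code costs less than one code letter. The minimax average redundancy of a class $\B\subseteq\mathbb P(\Sigma)$ is
\[
\Red(\B)=\inf_l\sup_{\nu\in\B}\big\{\E_{\nu^n}\,l(X^n)-n\mathbb H(\nu)\big\}.
\]

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $s^+=s\vee0$. A function $\Lambda$ on $\mathbb R^\Sigma$ is \emph{submodular} if $\Lambda(l\vee l')+\Lambda(l\wedge l')\le\Lambda(l)+\Lambda(l')$ for all $l,l'$.

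\begin{definition}\label{def}
Let $F:\mathbb P(\Sigma)\to[0,\infty]$ be convex and lower semicontinuous, with $F(\mu)=0$, and let $R>0$. The set $\B=\{\nu:F(\nu)\le R\}$ is a \emph{submodular ball} around $\mu$ if the penalized average length pay-off
\[
\Lambda(l)=\max_{\nu\in\mathbb P(\Sigma)}\{\langle l,\nu\rangle-F(\nu)\},\qquad l\in\mathbb R^\Sigma,
\]
is submodular.
\end{definition}

In discrete convex analysis such functions $F$ are called M-convex \cite{mur}. We need only the definition above.

\begin{lemma}\label{classes}
The following are submodular balls around $\mu$.
\begin{enumerate}
\item \emph{Transport balls.} Here $F(\nu)$ is the minimum of $\E\,c(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$, for any cost $c:\Sigma^2\to[0,\infty]$ with $c(x,x)=0$. These include the Prokhorov balls and the Wasserstein balls of every order $p\in[1,\infty]$, in any metric.
\item \emph{Capacity classes} \cite{hs} that contain $\mu$. These are the sets $\{\nu:\nu(A)\le v(A)\ \forall A\subseteq\Sigma\}$, where $v$ is a nondecreasing submodular set function with $v(\emptyset)=0$ and $v(\Sigma)=1$.
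\item \emph{Separable balls.} Here $F(\nu)=\sum_xg_x(\nu(x))$, where each $g_x:[0,1]\to[0,\infty]$ is convex, lower semicontinuous and zero at $\mu(x)$. These include all $f$-divergence balls and all envelope classes that contain $\mu$.
\item Classes that contain $\mu$ and are given by upper and lower bounds on the sums $\nu(1)+\dots+\nu(j)$. These include the Kolmogorov and L\'evy balls.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{a1}.
\end{proof}

\begin{problem}\label{prob}
Given a submodular ball $\B$ and a block length $n\ge1$, determine $\Red(\B)$ within an absolute constant factor, and construct a code whose worst-case redundancy is of the same order.
\end{problem}

\section{Main Results}\label{results}

We first replace the redundancy by a pay-off that is additive over symbols. We then show how the symbols of a submodular ball can be made to carry independent information. This leads to a rule for choosing the parameters of the code, and finally to an algorithm.

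\subsection{Equivalent Pay-off and a Two-Part Code}

For $a,b\ge0$ put
\[
d(a,b)=a\ln\frac ab-a+b,\qquad h(a,b)=(\sqrt a-\sqrt b)^2,
\]
where $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$. We describe a source by the deviation $z=n(\nu-\mu)$ of its expected counts from the nominal ones. Let $K=n(\B-\mu)$ and $b_x=n\mu(x)$. For a scalar $s\ge-b_x$ and for $\eta>0$, define
\begin{gather*}
d_x(s)=d(b_x+s,b_x),\qquad h_x(s)=h(b_x+s,b_x),\qquad t_x(s)=\min\{1,h_x(s)\},\\
\psi_x(s,\eta)=\min\big\{d_x(s),\ t_x(s)\ln(1+h_x(s)/\eta)\big\}.
\end{gather*}
The pay-off of a weight vector $\eps\in(0,\infty)^\Sigma$, and its optimal value, are
\[
\Psi(\eps)=\sum_x\eps_x+\max_{z\in K}\sum_x\psi_x(z_x,\eps_x),\qquad\Psi^\dagger=\inf_\eps\Psi(\eps).
\]

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for every finite alphabet, every nominal distribution $\mu$, every submodular ball $\B$ around $\mu$ and every $n\ge1$,
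\[
c\,\Psi^\dagger\le\Red(\B)\le4\,\Psi^\dagger.
\]
\end{theorem}

The proof is completed in Section~\ref{fillsec}. The upper bound comes from the following code. Given $\eps$, attach to each symbol levels $\lambda_x(j)$, $j\in\mathbb Z$, with probabilities $w_x(j)$:
\begin{align*}
\lambda_x(0)&=b_x+\eps_x,& w_x(0)&=\frac1{1+\eps_x},\\
\lambda_x(j)&=\big((\sqrt{b_x}+j)^+\big)^2,& w_x(j)&=\frac{\eps_x}{1+\eps_x}\cdot\frac1{2|j|(|j|+1)},\qquad j\ne0.
\end{align*}
If $x$ occurs $N_x$ times in the block, the encoder picks an index $j_x$ that minimizes
\[
-\ln w_x(j)+\lambda_x(j)-N_x\ln\lambda_x(j).
\]
It describes the indices with $-\sum_x\ln w_x(j_x)$ nats. It then describes the block with the memoryless distribution proportional to $(\lambda_x(j_x))_{x\in\Sigma}$.

\begin{lemma}\label{code}
For every $\nu\in\mathbb P(\Sigma)$, the redundancy of this code is at most $4\sum_x[\eps_x+\psi_x(z_x,\eps_x)]$, where $z=n(\nu-\mu)$.
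\end{lemma}
\begin{proof}
See Appendix~\ref{a2}.
\end{proof}

For the lower bound we separate the cost of locating the deviations from the cost of describing their sizes. Put
\begin{gather*}
\varphi_x(s,\eta)=\min\big\{d_x(s),\ t_x(s)\ln(1+t_x(s)/\eta)\big\},\qquad\Phi(z,\eps)=\sum_x\varphi_x(z_x,\eps_x),\\
V(\eps)=\max_{z\in K}\Phi(z,\eps),\qquad\Delta=\max_{z\in K}\sum_x\ln(1+h_x(z_x)).
\end{gather*}
Since $1+h/\eta\le h(1+1/\eta)$ for $h\ge1$, we have $\psi_x\le\varphi_x+\ln(1+h_x)$. Hence
\begin{equation}\label{split}
\Psi(\eps)\le\sum_x\eps_x+\Delta+V(\eps).
\end{equation}

\begin{lemma}\label{scale}
Let $g$ be $\varphi_x(\cdot,\eta)$ or $\psi_x(\cdot,\eta)$. Then $g$ is continuous, $g(0)=0$, and $g(s)$ is nondecreasing in $|s|$ on each side of $0$. Moreover $g(\kappa s)\ge\kappa^4g(s)/16$ for $0<\kappa\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a3}.
\end{proof}

\begin{remark}
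Lemmas~\ref{code} and \ref{scale} do not use submodularity. Suppose that $\B$ is a submodular ball and $\B\subseteq\B'\subseteq\mu+a(\B-\mu)$ for some $a\ge1$. Then $\Red(\B')$ lies between $c\Psi^\dagger$ and $64a^4\Psi^\dagger$, with $\Psi^\dagger$ computed for $\B$. This covers, for example, the discrepancy over intervals of the line.
\end{remark}

\subsection{Decoupling the Symbols}

Let $f(z)=F(\mu+z/n)/R$, with $f(z)=\infty$ when $\mu+z/n\notin\mathbb P(\Sigma)$. Thus $K=\{f\le1\}$. The convex conjugate
\[
f^*(l)=\Lambda(nRl)/R-n\langle l,\mu\rangle
\]
is submodular and nonnegative, and $f^*(0)=0$. The conjugate of $z\mapsto f(-z)$ has the same properties. The next two lemmas are stated for raising probabilities, and by this reflection they also hold for lowering them.

For $S\subseteq\Sigma$, let $\mathcal L_S$ be the set of nonnegative vectors that vanish outside $S$. Put $f_S(y)=\min\{f(z):z|_S=y\}$.

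\begin{lemma}\label{proj}
For $y\in\mathbb R_+^S$,
\[
f_S(y)=\sup_{l\in\mathcal L_S}\{\langle l,y\rangle-f^*(l)\}.
\]
In particular, $f_S$ is nondecreasing on $\mathbb R_+^S$. If $z\in K$ and $0\le y\le z|_S$, then some point of $K$ equals $y$ on $S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a4}.
\end{proof}

A \emph{request} of symbol $x$ is a pair $p_x=(u_x,r_x)$ of nonnegative numbers, with $r_x=0$ if $u_x=0$. It asks for an extra expected count $u_x$ and offers the reward $r_x$. For a list $p=(p_x)_{x\in\Sigma}$, write $r(A)=\sum_{x\in A}r_x$. The list is \emph{feasible} if $u\le z^+$ for some $z\in K$. Given a price $\gamma>0$, the value of any list on $S$ is
\begin{equation}\label{W}
W_S(p)=\max_{\theta\in[0,1]^S}\Big\{\sum_{x\in S}\theta_xr_x-\gamma f_S\big((\theta_xu_x)_{x\in S}\big)\Big\}.
\end{equation}
Requests may thus be met in part, with mass taken from outside $S$. Clearly $0\le W_S(p)\le r(S)$. We write $p_{<x}$ for the list obtained by replacing the requests of $x,\dots,k$ by $(0,0)$. We write $p_{<x}+p'_x$ for that list with $p'_x$ in position $x$.

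\begin{lemma}\label{req}
The following hold.
\begin{enumerate}
\item[(a)] Let $p$ be feasible and $U=\{x:u_x>0\}$. For every $S$, let $S_1=S$, $S_2=S\triangle U$, $S_3=S\triangle U^c$ and $S_4=S^c$. Then
\[
\sum_{i=1}^4W_{S_i}(p)\ge r(\Sigma)-\gamma.
\]
\item[(b)] For any two lists $p$ and $p'$,
\[
W_S(p')\le W_S(p)+\sum_{x\in S}\big[W_S(p_{<x}+p'_x)-W_S(p_{<x})\big].
\]
\item[(c)] Suppose that $r(S)\le L\gamma$ with $L\ge1$. Then there are $A\subseteq S$ and $z\in K$ such that $z_x=u_x/(32L)$ on $A$, $z_x=0$ on $S\setminus A$, and
\[
r(A)\ge W_S(p)-r(S)/32.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{a5}.
\end{proof}

The next lemma converts independent deviations into redundancy. Let $P_a$ be the Poisson law with mean $a$, and let $H^2(P,Q)=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$. A direct calculation gives
\begin{equation}\label{hell}
\sum_j\sqrt{P_a(j)P_b(j)}=e^{-h(a,b)/2},\qquad H^2(P_a,P_b)\le2\min\{1,h(a,b)\}.
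\end{equation}

\begin{lemma}\label{poi}
The following hold.
\begin{enumerate}
\item[(a)] Let $\xi_x$, $x\in\Sigma$, be independent random variables with finitely many values, and let $Z\in K$ be a function of $\xi=(\xi_x)$. Given $\xi$, let the variables $N_x\sim P_{b_x+Z_x}$ be independent. Then $\Red(\B)\ge\sum_xI(\xi_x;N_x)$.
\item[(b)] $\Delta\le C_0\Red(\B)$ for an absolute constant $C_0$.
\item[(c)] Let $Q$ be a distribution on the nonnegative integers with $H^2(Q,P_{b_x})\le2\eta$. Then, for $\theta\in[0,1]$ and $s\ge-b_x$,
\[
\D\big(\theta P_{b_x+s}+(1-\theta)P_{b_x}\,\big\|\,Q\big)\ge\frac\theta5\,\varphi_x(s,\eta)-11\,t_x(s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{a6}.
\end{proof}

\subsection{Weights and Filling Rule}\label{fillsec}

Assume that $\B\ne\{\mu\}$, so that $\tau=\max_x\max_{z\in K}t_x(z_x)$ is positive. Fix an accuracy $\beta\in(0,1]$. The \emph{filling rule} starts from $\eps^0_x=\tau/k$ and repeatedly adds weight where a nearly worst source deviates from the nominal one. For $j=1,\dots,k$, it chooses $z^j\in K$ and updates the weights so that
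\begin{equation}\label{fill}
\Phi(z^j,\eps^{j-1})\ge\beta V(\eps^{j-1}),\qquad\eps_x^j=\eps_x^{j-1}+\frac1k\,t_x(z_x^j).
\end{equation}
Its output is $\eps=\eps^k$.

\begin{lemma}\label{filllem}
The output of the filling rule satisfies
\[
\sum_x\eps_x\le3\Delta,\qquad\frac1k\sum_{j=1}^k\Phi(z^j,\eps)\ge\beta V(\eps)-6\Delta.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{a7}.
\end{proof}

\begin{theorem}\label{fillthm}
Let $\B\ne\{\mu\}$ be a submodular ball. Every output $\eps$ of the filling rule satisfies $\Psi(\eps)\le C(\beta)\Red(\B)$, where $C(\beta)$ depends only on $\beta$.
\end{theorem}

\begin{proof}
Write $V=V(\eps)$. By \eqref{split} and Lemma~\ref{filllem}, $\Psi(\eps)\le4\Delta+V$. If $\beta V\le12\Delta$, the claim follows from Lemma~\ref{poi}(b).

Otherwise $k^{-1}\sum_j\Phi(z^j,\eps)\ge\beta V/2$, and the deviations of one sign contribute at least half of this average. We treat the positive sign. The negative sign is handled in the same way, using the reflected form of Lemma~\ref{req}; Lemmas~\ref{scale} and \ref{poi} already cover both signs. Define feasible lists $p^1,\dots,p^k$ by
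\[
u_x^j=(z_x^j)^+,\qquad r_x^j=\varphi_x(u_x^j,\eps_x).
\]
Their mean total reward $M=k^{-1}\sum_jr^j(\Sigma)$ is at least $\beta V/4$. Each single reward is at most $V\le4M/\beta$. Set $\gamma=M/2$.

\emph{Step 1: choose the symbols that carry information.} Let $J$ be uniform on $\{1,\dots,k\}$, and let $S$ be an independent uniformly random subset of $\Sigma$. Given $J$, each of the four sets in Lemma~\ref{req}(a) is uniformly distributed. Therefore $\E W_S(p^J)\ge(M-\gamma)/4$. From now on fix a set $S$ for which
\[
\E W_S(p^J)\ge M/8.
\]

\emph{Step 2: make the requests independent.} Let $\xi_x$, $x\in\Sigma$, be copies of $J$, independent of each other and of $J$. Form the list $p$ with $p_x=p_x^{\xi_x}$, and denote its entries by $(u_x,r_x)$. This list need not be feasible.

The pairs $(p_{<x},p_x^J)$ and $(p_{<x},p_x)$ have the same law. Apply Lemma~\ref{req}(b) with $p'=p^J$ and take expectations. The sum then telescopes to $\E W_S(p)$, so
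\[
\E W_S(p)\ge\tfrac12\E W_S(p^J)\ge M/16.
\]

\emph{Step 3: return to the ball.} We have $\E r(\Sigma)=M$. By independence,
\[
\E\,r(\Sigma)^2\le M^2+\sum_x\E r_x^2\le5M^2/\beta.
\]
With $L=640/\beta$, it follows that
\[
\E\big[r(\Sigma)\,1\{r(\Sigma)>L\gamma\}\big]\le\frac{5M^2}{\beta L\gamma}=\frac M{64}.
\]
If $r(\Sigma)\le L\gamma$, take $A$ and $Z\in K$ from Lemma~\ref{req}(c). Otherwise take $A=\emptyset$ and $Z=0$. In both cases $Z_x=\kappa u_x1\{x\in A\}$ for $x\in S$, where $\kappa=1/(32L)$. Since $W_S(p)\le r(\Sigma)$,
\begin{equation}\label{kept}
\E\,r(A)\ge\frac M{16}-\frac M{64}-\frac M{32}=\frac M{64}.
\end{equation}

\emph{Step 4: count the information.} Let $N_x$ be as in Lemma~\ref{poi}(a), and fix $x\in S$. Given $\xi_x$, the law of $N_x$ is
\[
\theta P_{b_x+\kappa u_x}+(1-\theta)P_{b_x},\qquad\theta=\Pr(x\in A\mid\xi_x).
\]
Let $Q_x$ be its unconditional law. The convexity of $H^2$, together with \eqref{hell} and \eqref{fill}, gives
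\[
H^2(Q_x,P_{b_x})\le2\E\,t_x(\kappa u_x)\le\frac2k\sum_jt_x(z_x^j)\le2\eps_x.
\]
Lemmas~\ref{poi}(c) and \ref{scale} now yield
\[
I(\xi_x;N_x)\ge\frac{\kappa^4}{80}\,\E\big[r_x1\{x\in A\}\big]-11\eps_x.
\]
Sum over $x\in S$. By Lemma~\ref{poi}(a), \eqref{kept} and Lemma~\ref{filllem},
\[
\Red(\B)\ge\frac{\kappa^4M}{5120}-33\Delta.
\]
Since $\Delta\le C_0\Red(\B)$ and $V\le4M/\beta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{code} gives the upper bound. If $\B=\{\mu\}$, then $\Psi^\dagger=0$ and the lower bound is trivial. Otherwise apply Theorem~\ref{fillthm} with $\beta=1$. The maxima required in \eqref{fill} are attained, because $K$ is compact and $\Phi(\cdot,\eps)$ is continuous.
\end{proof}

\subsection{An Algorithm for Computing the Weights}

The maximization in \eqref{fill} is not concave, but it need only be solved within a constant factor. We reduce it to average length problems. A \emph{length program} is either of the following convex programs:
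\begin{itemize}
\item maximize $\langle l,\nu\rangle$ over $\B$;
\item maximize $\langle l,\nu\rangle-F(\nu)$ subject to upper and lower bounds on the individual probabilities $\nu(x)$.
\end{itemize}
Evaluating \eqref{W} takes one length program. For a transport ball, length programs are linear programs in $k^2$ variables.

We count length programs and assume that they are solved exactly. We also allow exact real arithmetic, including evaluation and inversion of the monotone scalar functions of Lemma~\ref{scale}.

\begin{theorem}\label{algthm}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given a submodular ball $\B$ on $k$ symbols, a block length $n$ and $\delta\in(0,1/2)$, the algorithm uses $O(k^3\log k\,\log(k/\delta))$ length programs and a polynomial number of other operations. It returns a number $\widehat\Psi$ and a code. With probability at least $1-\delta$,
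\[
\Red(\B)/C\le\widehat\Psi\le C\Red(\B),
\]
and the code has redundancy at most $C\Red(\B)$ for every source in $\B$.
\end{theorem}

\begin{proof}
The extreme values of each $z_x$ on $K$ are found with $2k$ length programs. They determine $\tau$. If $\tau=0$, return $0$ and the code for $\mu^n$.

Otherwise we need to maximize $\sum_xg_x(z_x)$ over $K$ within a constant factor, for functions $g_x$ as in Lemma~\ref{scale}. We treat the two signs separately, at the cost of a factor two, and consider
\[
V^+=\max_{z\in K}\sum_xg_x(z_x^+).
\]
Let $\bar g_x=g_x(\max_Kz_x)$ and $\bar g=\max_x\bar g_x$. Then $\bar g\le V^+\le k\bar g$, and we may assume $\bar g>0$. One of $O(\log k)$ prices of the form $\gamma=2^i\bar g/4$ satisfies $4\gamma\le V^+<8\gamma$. For each of these prices, run the following trial.
\begin{enumerate}
\item Form a menu of requests $(u,r)$ for each symbol $x$. The reward $r$ runs over the multiples of $\gamma/k$ in $[0,\min\{8\gamma,\bar g_x\}]$, and $u\ge0$ is the least number with $g_x(u)=r$.
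\item Draw a uniformly random subset $S$ of $\Sigma$.
\item For $x\in S$ in increasing order, choose $p_x$ from the menu to maximize $W_S(p_{<x}+p_x)-r_x/16$.
\item If the total reward is below $\gamma/7$, return $z=0$. Otherwise keep the shortest initial segment of the list whose reward is at least $\gamma/7$.
\item Return the point $z\in K$ that Lemma~\ref{req}(c) gives for this segment, with $L=9$.
\end{enumerate}
The last step is valid because the segment has reward at most $\gamma/7+8\gamma$. By the proof of Lemma~\ref{req}(c), it takes two length programs. A trial takes $O(k^2)$ in all.

Consider the correct price. Take a maximizer for $V^+$ and round each of its rewards down to the menu. This gives a feasible list $p'$ with $r'(\Sigma)\ge V^+-\gamma\ge3\gamma$. By Lemma~\ref{req}(a), with probability at least $1/4$,
\[
W_S(p')\ge\frac{r'(\Sigma)-\gamma}4\ge\frac{r'(\Sigma)}6.
\]
Suppose that this happens. The request $p'_x$ was available in step 3, so Lemma~\ref{req}(b) gives $W_S(p')\le2W_S(p)+r'(\Sigma)/16$. Hence
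\[
r(S)\ge W_S(p)\ge5\gamma/32>\gamma/7.
\]
The request $(0,0)$ was also available, so the value of every initial segment is at least $1/16$ of its reward. The set $A$ of step 5 therefore has $r(A)\ge\gamma/224$. By Lemma~\ref{scale},
\[
\sum_xg_x(z_x)\ge\frac{r(A)}{16\cdot288^4}\ge2\beta V^+
\]
for an absolute constant $\beta>0$.

Repeat the trials $O(\log(k/\delta))$ times for both signs and keep the best point. It is a $\beta$-approximate maximizer with probability at least $1-\delta/(k+1)$. Use this procedure $k$ times to run the filling rule, and return the two-part code with the resulting weights $\eps$. Use it once more, with $g_x=\psi_x(\cdot,\eps_x)$, to obtain $\widehat\Psi\in[\beta\Psi(\eps),\Psi(\eps)]$. Lemma~\ref{code} and Theorem~\ref{fillthm} give both guarantees.
\end{proof}

An efficient method must lose some constant factor, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{hard}
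Consider the capacity classes with
\[
v(A)=\frac1m\sum_{i=1}^m\min\Big\{\frac{|A\cap e_i|}2,1\Big\},
\]
where the four-element sets $e_1,\dots,e_m\subseteq\Sigma$ are the input. For every $n\ge1$, it is NP-hard to compute a number between $\Red(\B)$ and $1.01\,\Red(\B)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a8}.
\end{proof}

\section{Illustrative Examples}\label{ex}

\subsection{A Wasserstein ball on a graph}

Let $\Sigma$ be the vertex set of a connected vertex-transitive graph, such as a discrete torus or a Hamming cube. Let $\mu$ be uniform, and let $\B$ be the order-one Wasserstein ball of integer radius $R\ge1$ in the graph distance. Let $v_R$ be the number of vertices within distance $R$ of a given vertex. For $n\le k$,
\begin{equation}\label{graph}
\Red(\B)\asymp n\ln\min\{v_R,\ 1+k/n\}.
\end{equation}
The geometry thus determines the redundancy up to block lengths of about $k/v_R$.

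For the lower bound, put $b=n/k$ and $s=1+\lfloor\frac12\min\{v_R,1+k/n\}\rfloor\ge2$. As long as more than half of the vertices are unused, some graph ball of radius $R$ contains at least $s$ unused vertices. We can therefore choose at least $k/(2s)$ disjoint groups of $s$ vertices, each of diameter at most $2R$. In each group, move half of every member's mass to one chosen member. The resulting source lies in $\B$. At the chosen members, $h_x\asymp t_x\asymp sb$ and $d_x\asymp sb\ln s$.

Let $\eta$ be the average entry of a weight vector $\eps$. At least half of the entries are at most $2\eta$. Averaging our source's pay-off over the automorphisms of the graph gives, with an absolute constant $c'>0$,
\[
\Psi(\eps)\ge k\eta+c'n\min\{\ln s,\ \ln(1+sb/\eta)\}.
\]
If $\eta\ge b\sqrt s$, the first term is at least $n\ln s$. Otherwise the second is at least $\frac12c'n\ln s$. Theorem~\ref{main} gives the lower bound in \eqref{graph}.

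For the upper bound, describing the type of the block costs at most $n\ln(e(1+k/n))$. Alternatively, code with $\mu^n$. For $\nu\in\B$, take an optimal coupling $(X,Y)$ and let $J=\lceil\mathrm{dist}(X,Y)/R\rceil$. Then $\E J\le2$ and
\[
\D(\nu\|\mu)=\mathbb H(X)-\mathbb H(Y)\le\mathbb H(X|Y)\le\mathbb H(J)+\E J\,\ln v_R\le2+2\ln v_R.
\]

\subsection{Convexity alone is not enough}

Let $k=n$ be even, let $\mu$ be uniform, and let $\B$ be the segment of sources
\[
\nu_\theta(x)=\frac{1+(-1)^x\theta}k,\qquad|\theta|\le1.
\]
The number of even symbols in the block is a sufficient statistic, so $\Red(\B)\le\ln(k+1)$. At $\theta=1$, every odd symbol has $d_x=h_x=t_x=1$, and hence $\eps_x+\psi_x\ge1$. Thus $\Psi^\dagger\ge k/2$. In this class all the probabilities must move together, which Lemma~\ref{proj} rules out for submodular balls.

\section{Conclusions}\label{concl}

For memoryless sources on a finite alphabet, submodularity of the penalized average length pay-off reduces the minimax redundancy, up to an absolute constant factor, to a minimax of one-symbol terms. One code structure serves all transport, capacity and divergence classes. The class enters only through the nominal distribution and one weight per symbol, and these weights are computed from average length problems.

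The constant obtained in the lower bound is very small, and its best value remains open. Pointwise redundancy and sources with memory are not covered by these results.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{classes}}\label{a1}

We use three standard facts \cite{top}. Sums of submodular functions are submodular. A convex function of the difference of two variables is submodular. If a function is submodular on a sublattice, so is its infimum over some of the variables. In each case below, $F$ is clearly convex and lower semicontinuous.

1) Maximizing over couplings gives
\[
\Lambda(l)=\sum_x\mu(x)\max_y\{l(y)-c(x,y)\}.
\]
Each maximum is submodular: at $l\vee l'$ it equals the larger of its values at $l$ and $l'$, and at $l\wedge l'$ it is at most the smaller. Wasserstein balls correspond to $c=\mathrm{dist}^p$, or for $p=\infty$ to a cost with values $0$ and $\infty$. By Strassen's coupling theorem \cite{str}, the Prokhorov ball of radius $R$ corresponds to $c=1\{\mathrm{dist}>R\}$.

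2) Let $F$ be $0$ on the class and $\infty$ elsewhere. Then $\Lambda$ is the Choquet integral, or Lov\'asz extension, of $v$ \cite{hs,lov}. For any $s_0\le\min l$,
\[
\Lambda(l)=s_0+\int_{s_0}^\infty v(\{l>s\})\,ds.
\]
This is submodular because $v$ is.

3) A Lagrange multiplier for the constraint $\sum_x\nu(x)=1$ gives
\[
\Lambda(l)=\inf_{s\in\mathbb R}\Big\{s+\sum_xg_x^*(l(x)-s)\Big\},
\]
and the three facts apply. An $f$-divergence has the required form once a supporting line at $1$ is subtracted from its generator.

4) Let $F$ be $0$ on the class and $\infty$ elsewhere. Let $I_j\subseteq[0,1]$ be the closed interval allowed for the $j$th partial sum. Use summation by parts, with multipliers $q-l\ge0$ for the constraints $\nu\ge0$. Linear programming duality gives
\[
\Lambda(l)=\inf_{q\ge l}\Big\{q(k)+\sum_{j<k}\max_{s\in I_j}s\,\big(q(j)-q(j+1)\big)\Big\}.
\]
The pairs $(l,q)$ with $q\ge l$ form a sublattice, so the three facts apply again. \qed

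\subsection{Proof of Lemma~\ref{code}}\label{a2}

A two-part code satisfies the Kraft inequality. Let $\lambda_x=\lambda_x(j_x)$ and $|\lambda|=\sum_x\lambda_x$. Note that $\lambda_x>0$ whenever $N_x>0$. Since $n\ln(|\lambda|/n)\le|\lambda|-n$, the codeword length is at most
\[
\sum_x\min_j\Big\{-\ln w_x(j)+\lambda_x(j)-N_x\ln\frac{\lambda_x(j)}n\Big\}-n.
\]
The expectation of a minimum is at most the minimum of the expectations. With $a_x=n\nu(x)$, the redundancy is therefore at most $\sum_x\Gamma_x$, where
\[
\Gamma_x=\min_j\{-\ln w_x(j)+d(a_x,\lambda_x(j))\}.
\]
Fix $x$, drop it from the notation, and write $h=h(a,b)$. We show that $\Gamma\le4(\eps+\psi)$. For $\lambda>0$, the identity
\[
d(a,\lambda)=2h(a,\lambda)+2\int_{\sqrt\lambda}^{\sqrt a}\frac{(\sqrt a-s)^2}s\,ds
\]
implies
\begin{equation}\label{dh}
d(a,\lambda)\le h(a,\lambda)\big(2+(\ln(a/\lambda))^+\big).
\end{equation}
The choice $j=0$ gives
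\[
\Gamma\le\eps+d(a,b+\eps)\le2\eps+d(a,b).
\]
It remains to show that $\Gamma\le4T$, where $T=\eps+\min\{1,h\}\ln(1+h/\eps)$.

\emph{Case $h\le1$.} From $\ln(1+h/\eps)\ge h/(h+\eps)$ we get $h\le T$. If $a\le b$, then $\Gamma\le2\eps+2h\le4T$ by \eqref{dh}. If $b<a\le b+\eps$, then $d(a,b+\eps)\le\eps$, so $\Gamma\le2\eps$. If $a>b+\eps$, then $h(a,b+\eps)\le h$ and $a/(b+\eps)\le2(1+h/\eps)$. In that case \eqref{dh} gives
\[
\Gamma\le T+(2+\ln2)h\le4T.
\]

\emph{Case $h>1$.} Take $j=\lceil\sqrt a-\sqrt b\rceil$, which is not zero. Then $\sqrt a\le\sqrt{\lambda(j)}<\sqrt a+1$, so $d(a,\lambda(j))\le2$. Also $2|j|(|j|+1)\le12h$. Thus
\[
\Gamma\le\eps+\ln(h/\eps)+\ln12+2\le T+9/2.
\]
Finally,
\[
T\ge\eps+\ln(1+1/\eps)\ge\eps+\frac1{\eps+1/2}\ge\frac32,
\]
so $\Gamma\le4T$. \qed

\subsection{Proof of Lemma~\ref{scale}}\label{a3}

The functions $d_x$, $h_x$ and $t_x$ vanish at $0$ and are nondecreasing in $|s|$ on each side. They are continuous if $b_x>0$. If $b_x=0$, then $g$ equals the second entry of its minimum, which is continuous.

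Put $b=b_x$ and $\rho=\kappa^2/4$. For $s\ne0$,
\[
h_x(s)=\frac{s^2}{(\sqrt{b+s}+\sqrt b)^2}.
\]
Replacing $s$ by $\kappa s$ at most doubles $\sqrt{b+s}+\sqrt b$. Hence $h_x(\kappa s)\ge\rho h_x(s)$ and $t_x(\kappa s)\ge\rho t_x(s)$.

For $b>0$,
\[
d_x(s)=s^2\int_0^1\frac{1-y}{b+ys}\,dy.
\]
If $s>0$, this gives $d_x(\kappa s)\ge\kappa^2d_x(s)$. If $s<0$, it gives $d_x(\kappa s)\ge\kappa^2s^2/(2b)$ and $d_x(s)\le s^2/b$. So $d_x(\kappa s)\ge\rho d_x(s)$, and this is trivial for $b=0$. Since $\ln(1+\rho y)\ge\rho\ln(1+y)$ for $y\ge0$, we obtain $g(\kappa s)\ge\rho^2g(s)$. \qed

\subsection{Proof of Lemma~\ref{proj}}\label{a4}

The function $f_S$ is convex. It is lower semicontinuous because its sublevel sets are projections of compact sets. Its conjugate is the restriction of $f^*$ to the vectors that vanish outside $S$. Hence $f_S(y)$ is the supremum of $\langle l,y\rangle-f^*(l)$ over those vectors.

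By submodularity, $f^*(l\vee0)+f^*(l\wedge0)\le f^*(l)$. Since $f^*\ge0$, it follows that $f^*(l^+)\le f^*(l)$. For $y\ge0$ we also have $\langle l^+,y\rangle\ge\langle l,y\rangle$. The supremum may therefore be restricted to $\mathcal L_S$, and monotonicity follows. For the last claim, $f_S(y)\le f_S(z|_S)\le f(z)\le1$. \qed

\subsection{Proof of Lemma~\ref{req}}\label{a5}

Let $G(l)=\gamma f^*(l/\gamma)$, which is submodular and nonnegative. Identify a request with the nonincreasing function $p_x(s)=(r_x-u_xs)^+$. Insert Lemma~\ref{proj} into \eqref{W}. The resulting expression is affine in $\theta$ and convex in $l$, and $\theta$ ranges over a compact convex set. The minimax theorem gives
\begin{equation}\label{dual}
W_S(p)=\inf_{l\in\mathcal L_S}\Big\{G(l)+\sum_{x\in S}p_x(l(x))\Big\}.
\end{equation}

(a) Lemma~\ref{proj} and feasibility give $f_U(u|_U)\le1$. Taking $\theta=1$ in \eqref{W}, we get $W_U(p)\ge r(\Sigma)-\gamma$.

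Take any $l_i\in\mathcal L_{S_i}$ and put $l=(l_1\vee l_2)\wedge(l_3\vee l_4)$. Since $G$ is submodular and nonnegative, $G(l)\le\sum_iG(l_i)$. A symbol outside $U$ is missing from both $S_1$ and $S_2$, or from both $S_3$ and $S_4$. Hence $l\in\mathcal L_U$.

A symbol $x\in U$ lies in $S_i\cap S_j$ for some $i\in\{1,2\}$ and $j\in\{3,4\}$. Then $l(x)\ge\min\{l_i(x),l_j(x)\}$, so
\[
p_x(l(x))\le p_x(l_i(x))+p_x(l_j(x)).
\]
Adding these bounds and taking infima in \eqref{dual} gives $W_U(p)\le\sum_iW_{S_i}(p)$.

(b) Use \eqref{dual} to define $W_S(q)$ for any list $q$ of nonnegative nonincreasing functions. Such lists can be added, and $W_S$ is nondecreasing in $q$. We claim that
\begin{equation}\label{dim}
W_S(q+q'+q'')+W_S(q)\le W_S(q+q')+W_S(q+q'').
\end{equation}
Let $l$ and $l'$ be trial vectors for the two terms on the right. Use $l\vee l'$ and $l\wedge l'$, in that order, on the left. The sum of the $G$ terms does not increase, by submodularity. The sum of the $q$ terms is unchanged. The $q'$ and $q''$ terms do not increase, by monotonicity. This proves \eqref{dim}.

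Now $W_S(p')\le W_S(p+p')$. Add the requests $p'_x$ to $p$ one at a time. By \eqref{dim} with $q=p_{<x}$ and $q''=p'_x$, the increase caused by $p'_x$ is at most $W_S(p_{<x}+p'_x)-W_S(p_{<x})$.

(c) Let $\theta$ attain the maximum in \eqref{W}, and put $y_x=\theta_xu_x$. Since $W_S(p)\ge0$, we have $\gamma f_S(y)\le r(S)\le L\gamma$. Convexity and $f_S(0)=0$ give $f_S(y/L)\le1$.

Let $A=\{x\in S:\theta_x\ge1/32\}$. The vector that equals $u_x/(32L)$ on $A$ and zero on $S\setminus A$ is at most $y/L$. By Lemma~\ref{proj} it extends to a point of $K$, which is found by minimizing $f$ with these coordinates fixed. Finally,
\[
W_S(p)\le\sum_{x\in S}\theta_xr_x\le r(A)+r(S)/32.
\]
This proves (c). \qed

\subsection{Proof of Lemma~\ref{poi}}\label{a6}

(a) Given $\xi$, let $X_1,X_2,\dots$ be independent with law $\mu+Z/n$, and put $I_j=I(\xi;X^j)$. The redundancy of any code, averaged over $\xi$, is at least $I_n$. The increments
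\[
I_{j+1}-I_j=\mathbb H(X_{j+1}|X^j)-\mathbb H(X_1|\xi)
\]
are nonincreasing, so $I_j$ is concave in $j$.

The vector $N=(N_x)$ can be realized as the counts in a sample of independent size $n'\sim P_n$. By Jensen's inequality, $I(\xi;N)\le\E I_{n'}\le I_n$. Independence of the $\xi_x$ gives $I(\xi;N)\ge\sum_xI(\xi_x;N_x)$.

(b) Let $z\in K$ attain $\Delta$. The set $S$ of symbols whose deviations have one of the two signs contributes at least $\Delta/2$. For $x\in S$, let $\xi_x$ be independent and uniform on $m$ equally spaced points between $\sqrt{b_x}$ and $\sqrt{b_x+z_x}$. By Lemma~\ref{proj}, there is $Z\in K$ with $b_x+Z_x=\xi_x^2$ on $S$.

We use an affinity bound of the kind given in \cite{ho}. Let $\xi'_x$ be an independent copy of $\xi_x$. The variational lower bound for mutual information, followed by Jensen's inequality and \eqref{hell}, gives
\[
I(\xi_x;N_x)\ge\E\ln\frac{\sqrt{P_{\xi_x^2}(N_x)}}{\E_{\xi'_x}\sqrt{P_{(\xi'_x)^2}(N_x)}}\ge-\ln\E\,e^{-(\xi_x-\xi'_x)^2/2}.
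\]
Apply (a) and let $m\to\infty$. This gives $\Red(\B)\ge\sum_{x\in S}\omega(h_x(z_x))$, where
\[
\omega(h)=-\ln\int_0^1\!\!\int_0^1e^{-h(s-s')^2/2}\,ds\,ds'.
\]
The function $\omega$ is continuous and positive on $(0,\infty)$. It satisfies $\omega(h)/h\to1/12$ as $h\to0$, and $\omega(h)\ge\frac12\ln(h/(2\pi))$ for all $h$. Hence $\omega(h)/\ln(1+h)$ is bounded below by a positive constant.

(c) The case $s=0$ is trivial. Otherwise write $b=b_x$ and $a=b+s$, and let $d,h,t,\varphi$ denote the values at $s$. Define
\[
\ell=\ln(P_a/P_b),\qquad Y=(\ell-\ln4)^+,\qquad T=\ln(1+t/\eta),\qquad g=\min\{Y,T\}.
\]
Thus $\varphi=\min\{d,tT\}$. For any law $P$ we have $\D(P\|Q)\ge\E_Pg-\E_Q(e^g-1)$. Since $g\ge0$, it suffices to prove
\begin{equation}\label{two}
\E_Q(e^g-1)\le8t,\qquad\E_{P_a}g\ge\varphi/5-3t.
\end{equation}

Wherever $g>0$ we have $P_a>4P_b$, and so
\[
P_b(e^g-1)\le P_a/4\le(\sqrt{P_a}-\sqrt{P_b})^2.
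\]
Also $Q\le2P_b+2(\sqrt Q-\sqrt{P_b})^2$ and $e^g-1\le t/\eta$. Therefore
\[
\E_Q(e^g-1)\le2H^2(P_a,P_b)+\frac{2t}\eta H^2(Q,P_b)\le8t.
\]

For the second bound in \eqref{two}, all expectations are under $P_a$. If $b=0$, then $\E g=(1-e^{-a})T\ge tT/2$, which is enough. Let $b>0$ and put $y=e^{-\ell/2}$. We have
\[
2(y-1-\ln y)\le Y+2(1-y)^2.
\]
For $y\ge1/2$, this is the inequality $y-1-\ln y\le(y-1)^2$. For $y<1/2$, the left side minus $Y$ equals $2(y-1+\ln2)<1/2$. The left side has expectation $d-H^2(P_a,P_b)$, and $\E(1-y)^2\le H^2(P_a,P_b)$. By \eqref{hell},
\[
\E Y\ge d-6t.
\]

Next, $\E\ell^2=d^2+a\ln^2(a/b)$, where the last term is zero if $a=0$. For $a>0$ put $w=\sqrt{b/a}$. The inequality $\ln w\le w-1$ gives
\[
\sqrt{ah}\,|\ln(a/b)|=2a(w-1)\ln w\le2a(w^2-1-2\ln w)=2d.
\]
Hence
\[
\E Y^2\le d^2(1+4/h)\le5d^2/t.
\]

For $\alpha\in[0,1]$ we have $g\ge\alpha Y-\alpha^2Y^2/(4T)$, since the right side is at most $Y$ and at most $T$. Taking $\alpha=2\varphi/(5d)\le2/5$ gives
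\[
\E g\ge\frac{2\varphi}5-\frac{12t}5-\frac{\varphi^2}{5tT}\ge\frac\varphi5-3t.
\]
This proves \eqref{two}. \qed

\subsection{Proof of Lemma~\ref{filllem}}\label{a7}

Since $\min\{1,h\}\le\frac32\ln(1+h)$, every $z\in K$ satisfies $\sum_xt_x(z_x)\le\frac32\Delta$. In particular $\tau\le\frac32\Delta$. Hence $\sum_x\eps_x\le\tau+\frac32\Delta\le3\Delta$.

For $\eta\le\eta'$ we have
\[
0\le\varphi_x(s,\eta)-\varphi_x(s,\eta')\le t_x(s)\ln(\eta'/\eta).
\]
It follows that $V(\eps^{j-1})\ge V(\eps)$. Using \eqref{fill}, we then get
\[
\frac1k\sum_j\Phi(z^j,\eps)\ge\beta V(\eps)-\sum_x\sum_j(\eps_x^j-\eps_x^{j-1})\ln\frac{\eps_x}{\eps_x^{j-1}}.
\]
Each increment is at most $\tau/k=\eps_x^0$, so $\eps_x^j\le2\eps_x^{j-1}$. The inner sum is therefore at most
\[
\int_0^{\eps_x}\ln\frac{2\eps_x}s\,ds=(1+\ln2)\eps_x\le2\eps_x.
\]
Summing over $x$ gives the second claim. \qed

\subsection{Proof of Theorem~\ref{hard}}\label{a8}

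A two-colouring \emph{splits} a triple if the triple is not monochromatic. Guruswami \cite{gur} proved that, for every $\eta>0$, it is NP-hard to distinguish families of triples that can all be split from families in which every colouring splits at most a fraction $19/20+\eta$. We use the fraction $24/25$.

Given a family of triples, add a new private point to each triple and take $200n$ disjoint copies of the result. This gives quadruples $e_1,\dots,e_m$, and we let $\Sigma$ be their union. The Choquet integral is additive in $v$, and it is the support function of the class. Hence $\B$ consists of the averages $\nu=m^{-1}\sum_i\nu_i$, where $\nu_i$ is a probability vector on $e_i$ with entries at most $1/2$. Let $\deg(x)$ be the number of quadruples that contain $x$, and put $\mu(x)=\deg(x)/(4m)$.

\emph{Suppose that all triples can be split.} Colour the private points so that every quadruple has exactly two points of each colour. In each copy choose one colour by an independent fair coin. Let $\nu=2\mu$ on the chosen points and $\nu=0$ elsewhere. Then $\nu\in\B$.

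Each source symbol falls in a uniformly random copy, independently of the coins, and reveals the coin of that copy. The expected number of copies visited is at least $n-\binom n2/(200n)$. Since $\Red(\B)$ is at least the mutual information between the coins and the block,
\[
\Red(\B)\ge\frac{399}{400}\,n\ln2.
\]

\emph{Suppose that no colouring splits more than a fraction $24/25$.} Take $\nu\in\B$ and put $s_x=\nu(x)/(2\mu(x))\in[0,1]$. This is the average of $2\nu_i(x)$ over the quadruples that contain $x$. Let $\sigma_x\in\{0,1\}$ be a nearest integer to $s_x$.

At least $m/25$ quadruples have $\sum_{x\in e_i}\sigma_x\ne2$, whereas $\sum_{x\in e_i}2\nu_i(x)=2$ for every $i$. Therefore
\[
\frac m{25}\le\sum_i\sum_{x\in e_i}|2\nu_i(x)-\sigma_x|=\sum_x\deg(x)\min\{s_x,1-s_x\}\le8m\sum_x\mu(x)s_x(1-s_x).
\]
It follows that
\[
\D(\nu\|\mu)=\ln2+2\sum_x\mu(x)s_x\ln s_x\le\ln2-2\sum_x\mu(x)s_x(1-s_x)\le\ln2-\frac1{100}.
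\]
Coding with $\mu^n$ gives $\Red(\B)\le n(\ln2-0.01)$.

The bounds in the two cases differ by a factor greater than $1.01$, so an approximation as in the theorem would distinguish them. \qed

\end{document}
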